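# BANDWIDTH SELECTION BY EXTRAPOLATING THE PERIODOGRAM BELOW THE NOISE LEVEL

Claude

*Autonomous unpublished manuscript*

Kernel regression with $T$ equally spaced points on a circle and i.i.d. errors with finite fourth moment is considered. The stabilized bandwidth selector of Chiu (1991) treats the periodogram beyond a cut-off as pure noise, although its theory assumes that the signal there decays regularly. We ask how much regular decay is worth. The squared Fourier coefficients are assumed to follow, on average over frequency bands, an expansion in powers of $1/j$. Its leading term is a multiple of $j^{-K}$, with $K\ge2$ unknown and $K\ne5,9$, and its relative error is of order $j^{-\rho}$ for a given $\rho\ge1/2$. We propose a selector that continues the fitted expansion beyond the cut-off, find its convergence rate, and show that the rate is optimal for normal errors. In this class the selector is root-$T$ consistent and asymptotically normal whenever the regression function has four square integrable derivatives. Smoothness alone would require $17/4$. For paths of a periodic Matérn process of unknown smoothness $2<\nu<4$, the rate is $T^{-(4\nu-7)/(4\nu+2)}$, polynomially faster than the minimax rate for $\nu$ derivatives.

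*Key words and phrases.* Bandwidth selection, periodogram, extrapolation, quadratic functional, Matérn process, lower bound.

## 1. Introduction

For a smooth regression function $m$, cross-validation and Mallows' criterion estimate the optimal bandwidth with a relative error of order $T^{-1/10}$ [Rice (1984), Härdle, Hall and Marron (1988)]. Chiu (1991) traced this error to periodogram ordinates that carry almost no signal, and replaced all ordinates beyond a data-driven cut-off by the noise level. He obtained the rate $T^{-1/2}$ when the squared Fourier coefficients lie between multiples of $j^{-K_2}$ and $j^{-K_1}$, where $10<K_1\le K_2<2K_1-10$.

The limits of what smoothness alone can give are known, mainly from density estimation. Uniformly over functions with $\nu\ge2$ derivatives, the relative error cannot be of smaller order than $T^{-\alpha(\nu)}$, where

$$\alpha(\nu)=\min\Big[\frac12,\ \max\Big\{\frac1{10},\frac{4(\nu-2)}{4\nu+1}\Big\}\Big]\tag{1.1}$$

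[Hall and Marron (1991)]. The last fraction is the exponent of Bickel and Ritov (1988) for estimating $\int(m'')^2$. Thus the root-$T$ rate needs $17/4$ derivatives, although the information bound of Fan and Marron (1992) is finite with four. Later work on quadratic functionals adapts to unknown smoothness [Efromovich and Low (1996)] or gains from sparsity [Cai and Low (2005)]. For curves with jumps or kinks, van Es (1992) found the rates of cross-validation, and Savchuk and Hart (2016) studied selectors that remain consistent at kinks.

Chiu's condition is not only a smoothness condition. It also asks the coefficients to decay regularly, but he uses this only to keep the cut-off from coming too early. If the decay is regular, the ordinates above the noise level should predict the signal hidden below it. What should then be put in place of the discarded ordinates, and how accurately can the bandwidth be estimated?

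We answer this question when the decay follows a power law with unknown exponent, in the band-averaged sense of Assumption 4. The selector fits the law where the signal is still visible and extrapolates it. The rates are optimal for normal errors, including a logarithmic factor. For Gaussian regression functions with $2<\nu<4$, the exponent is $\alpha(\nu+1/4)$, so regular decay is worth exactly a quarter of a derivative. For $\nu>4$ the root-$T$ rate holds, which closes the gap between $4$ and $17/4$ for such functions. There is no conflict with (1.1), since Assumption 4 does not follow from smoothness.

Several ingredients come from elsewhere. Assumption 4 is a second-order condition of the kind used for tail indices by Hall and Welsh (1984), and our first lower bound bends the exponent as theirs does. Extra terms are fitted to reduce bias, as in Andrews and Guggenberger (2003). For $\rho=1/2$, our estimate of the exponent is essentially the Hurst index estimate of Gloter and Hoffmann (2007), and the tail is summed as in Aitken (1926). Bibaut and van der Laan (2017) extrapolate fitted powers of a smoothing parameter in a different tuning problem.

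Section 2 sets up the risk, and Section 3 describes the procedure. Section 4 states the results. Examples and remarks follow in Sections 5 and 6, and the proofs are in Section 7.

## 2. The optimal bandwidth

Let $Y(t)=m(t/T)+\varepsilon(t)$, $t=0,\dots,T-1$, where $m$ has period 1. We allow $m$ to be random, provided that it is independent of the errors. With $Y$ extended periodically, the kernel estimate is

$$\hat m_\beta(t/T)=(T\beta)^{-1}\sum_u w\{u/(T\beta)\}Y(t+u).$$

The optimal bandwidth $\beta_{0T}$ is a minimizer, over $\mathcal B_T=[T^{-2/3},1]$, of

$$R_T(\beta)=E\Big[\sum_t\{\hat m_\beta(t/T)-m(t/T)\}^2\,\Big|\,m\Big].$$

Put $\lambda_j=2\pi j/T$ and $y_j=T^{-1}\sum_tY(t)e^{-i\lambda_jt}$, so that the periodogram is $T|y_j|^2/(2\pi)$. Write $y_j=a_{jT}+\xi_j$ for the signal and noise parts. Let

$$a_j=\int_0^1m(x)e^{-2\pi ijx}dx,\qquad p_j=|a_j|^2.$$

If $W_\beta$ is the transfer function of the filter, Parseval's formula gives

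$$R_T(\beta)=\sum_{-T/2<j\le T/2}\big[T|a_{jT}|^2\{1-W_\beta(\lambda_j)\}^2+\sigma^2W_\beta(\lambda_j)^2\big].\tag{2.1}$$

Let $W(v)=\int w(x)e^{-2\pi ivx}dx$, $H=(1-W)^2$ and $\|w\|^2=\int w^2$. Lemma 3 shows that $R_T$ may be replaced by

$$R(\beta)=2T\sum_{j\ge1}p_jH(\beta j)+\sigma^2\|w\|^2/\beta.\tag{2.2}$$

We estimate $\sigma^2$ by the average $\hat\sigma^2$ of $T|y_j|^2$ over the frequencies in (2.1) with $|j|>T^{2/3}$, and we put $\hat p_j=|y_j|^2-\hat\sigma^2/T$. Apart from discretization, Mallows' criterion uses $\hat p_j$ for every $p_j$. The stabilized criterion uses $\hat p_j$ below the cut-off and zero above it.

## 3. The motivation and the extrapolating procedure

The following calculation is heuristic. Suppose that $p_j$ behaves like $j^{-K}$ with $K>5$. The bandwidth is then governed by $\sum j^4p_j$. Truncation at $J$ loses a tail of order $J^{5-K}$ and admits noise of order at least $J^{9/2}/T$. Balancing the two gives the last fraction in (1.1), with $\nu=(K-1)/2$. However, the lost tail is a sum of many terms, and it can be predicted from the bands near $J$ with a small relative error. One can therefore cut off earlier, admit less noise, and add the prediction.

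Fix $\rho\ge1/2$, let $r=\lceil\rho\rceil$, and fix a threshold $c>0$. Let $\chi$ be an infinitely differentiable nonincreasing function with $\chi(v)=1$ for $v\le1$ and $\chi(v)=0$ for $v\ge2$. Put $\psi(v)=\chi(v)-\chi(2v)$. Throughout, $L$ runs over $1,2,4,\dots$. For $j\ge1$ and $J$ a power of 2, we have $\sum_{L\le J}\psi(j/L)=\chi(j/J)$. The estimated energy in band $L$ is

$$\hat e(L)=\sum_{j\ge1}\psi(j/L)\hat p_j.$$

First, let $J$ be the first $L\ge\log T$ for which

$$T\hat e(L)\le c\hat\sigma^2L^{2\rho}.\tag{3.1}$$

When $\rho=1/2$, this is Chiu's first-crossing rule applied to band averages.

Second, fit $\hat f(x)=\sum_{i=0}^{r-1}\hat C_ix^{-\hat K-i}$ to the bands $J,2J,\dots,2^rJ$. Define $\pi_l$ by $\prod_{i=0}^{r-1}(x-2^{-i})=\sum_{l=0}^r\pi_lx^l$, and let $2^{1-\hat K}$ be the smallest positive root $z$ of

$$\sum_{l=0}^r\pi_l\,z^{r-l}\,\hat e(2^lJ)=0.\tag{3.2}$$

The $\hat C_i$ then solve the Vandermonde system

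$$\int\psi\{x/(2^lJ)\}\hat f(x)\,dx=\hat e(2^lJ),\qquad l=0,\dots,r-1.\tag{3.3}$$

For $\rho\le1$, equation (3.2) is simply $2^{1-\hat K}=\hat e(2J)/\hat e(J)$.

Finally, put

$$\tilde p_j=\chi(j/J)\hat p_j+\{1-\chi(j/J)\}\hat f(j),$$

and let $\tilde\beta$ minimize, over $\mathcal B_T$, the extrapolated criterion

$$\tilde R(\beta)=2T\sum_{j\ge1}\tilde p_jH(\beta j)+\hat\sigma^2\|w\|^2/\beta.\tag{3.4}$$

If there is no $J$ with $2^{r+2}J<T$, or if (3.2) has no root in $(0,1)$, set $\tilde\beta=T^{-1/5}$.

## 4. Assumptions and asymptotic results

**ASSUMPTION 1.** The errors are i.i.d. with mean zero, variance $\sigma^2>0$ and finite fourth moment.

**ASSUMPTION 2.** The kernel $w$ is a symmetric probability density vanishing outside $[-1/2,1/2]$. On the whole line, $w$ has an absolutely continuous derivative and $w''$ has bounded variation.

**ASSUMPTION 3.** For some $K\ge2$ and $M_0$, $Ep_j\le M_0(1+j)^{-K}$ for $j\ge0$, and $E|a_{jT}-a_j|^2\le M_0T^{-K}$ for $0\le j\le T/2$.

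Let $\Phi_r$ be the set of $C^r$ functions $\phi$ on the line that vanish outside $[1/2,2]$ and satisfy $|\phi^{(r)}|\le1$.

**ASSUMPTION 4.** There is a nonrandom $f(x)=\sum_{i=0}^{r-1}C_ix^{-K-i}$, with $C_0\ge1/M_0$ and $|C_i|\le M_0$, such that

$$\Delta(L)=L^{K-1}\sup_{\phi\in\Phi_r}\Big|\sum_j\phi(j/L)\{p_j-f(j)\}\Big|$$

satisfies $E\Delta(L)\le M_0L^{-\rho}$ for all $L$.

Assumption 3 is an upper envelope together with a bound on aliasing. Assumption 4 holds if $p_j=f(j)+O(j^{-K-\rho})$, but it concerns only averages. Individual coefficients may oscillate or vanish, which Chiu's lower envelope forbids. On the other hand, his two envelopes do not imply Assumption 4. The procedure uses $\rho$, but not $K$, the $C_i$ or $M_0$.

Put $J_T=T^{1/(K+2\rho-1)}$ and

$$\delta_T=\begin{cases}J_T^{-1/2},&2\le K<5,\ \rho=1/2,\\ J_T^{-\rho}\log T,&2\le K<5,\ \rho>1/2,\\ J_T^{5-K-\rho},&5<K<9,\\ T^{-1/2},&K>9.\end{cases}$$

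**THEOREM 1.** *Under Assumptions 1–4 with $K\ne5,9$,*

$$\tilde\beta/\beta_{0T}-1=O_p(\delta_T).$$

*The bound is uniform in $m$ when $M_0$ is fixed and $K$ ranges over a compact subset of $[2,\infty)\setminus\{5,9\}$.*

Under Assumptions 3 and 4, $m$ has four square integrable derivatives almost surely if $K>9$, and almost surely does not if $K\le9$. The next theorem therefore covers the whole range in which its variance is finite.

**THEOREM 2.** *Under Assumptions 1–4 with $K>9$, $T^{1/2}(\tilde\beta/\beta_{0T}-1)/\tau$ is asymptotically standard normal, where*

$$\tau^2=\frac1{25}\left[\frac{\operatorname{var}\{\varepsilon(0)^2\}}{\sigma^4}+\frac{4\sigma^2\int(m^{(4)})^2}{\{\int(m'')^2\}^2}\right].$$

This is the variance in Theorem 3 of Chiu (1991), written on the relative scale. For normal errors it is the regression analogue of the bound of Fan and Marron (1992).

We call $m$ a *Gaussian function of index $K$* if

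$$m(x)=a_0+2\operatorname{Re}\sum_{j\ge1}a_je^{2\pi ijx},$$

where the coefficients are independent, $a_0$ is constant or real normal, and the $a_j$, $j\ge1$, are circularly symmetric complex normal with $0<Ep_j=C_0j^{-K}\{1+O(j^{-1/2})\}$. For $K\ge2$, such a function satisfies Assumptions 3 and 4 with $\rho=1/2$ (Section 5).

**THEOREM 3.** *Suppose that the errors are normal with known variance, that Assumption 2 holds, and that $K\ge2$, $K\ne5,9$. The infima below are over all selectors $\hat\beta$.*

(a) *Let $\rho\ge1/2$. Let $\mathcal F_T$ consist of the nonrandom $m$ satisfying Assumptions 3 and 4 with some exponent in $[K,K+1/\log T]$. If $M_0$ is large enough, then for some $\epsilon>0$,*

$$\liminf_{T\to\infty}\ \inf_{\hat\beta}\ \sup_{m\in\mathcal F_T}P(|\hat\beta/\beta_{0T}-1|>\epsilon\delta_T)>0.$$

(b) *Let $m$ be a Gaussian function of index $K$ whose distribution is known, and take $\rho=1/2$ in $\delta_T$. Then for some $\epsilon>0$,*

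$$\liminf_{T\to\infty}\ \inf_{\hat\beta}\ P(|\hat\beta/\beta_{0T}-1|>\epsilon\delta_T)>0.$$

Over the exponents allowed in (a), $\delta_T$ changes only by a bounded factor. Hence $\delta_T$ is the minimax rate. Part (b) shows that, for Gaussian functions, knowing the covariance would not improve the rate.

## 5. Examples

**EXAMPLE 1 (Gaussian functions).** Let $m$ be Gaussian of index $K\ge2$. The $a_j$, $j\ne0$, are orthogonal, and $a_{jT}=\sum_na_{j+nT}$ in mean square. This gives Assumption 3. For $\phi\in\Phi_1$ and any sequence $d_j$, writing $\phi$ as the integral of its derivative gives

$$\Big|\sum_j\phi(j/L)d_j\Big|\le\int_{1/2}^2\Big|\sum_{vL<j\le2L}d_j\Big|\,dv.\tag{5.1}$$

Take $d_j=p_j-C_0j^{-K}$. The inner sum has mean and standard deviation $O(L^{1/2-K})$, so Assumption 4 holds with $\rho=1/2$.

The periodic Matérn process has $Ep_j=C_0(b^2+j^2)^{-\nu-1/2}$, so that $K=2\nu+1$. By Theorems 1 and 3(b), the best rate for normal errors is

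$$T^{-1/(4\nu+2)}\ \ (\tfrac12\le\nu<2),\qquad T^{-(4\nu-7)/(4\nu+2)}\ \ (2<\nu<4),\qquad T^{-1/2}\ \ (\nu>4).$$

The selector with $\rho=1/2$ attains these rates without knowing $\nu$. Table 1 compares the exponents with (1.1).

TABLE 1. *Exponents of the relative error*

| $\nu$ | $9/4$ | $5/2$ | $3$ | $7/2$ | $4<\nu<17/4$ |
|---|---|---|---|---|---|
| Bound (1.1) from smoothness alone | $1/10$ | $2/11$ | $4/13$ | $2/5$ | $<1/2$ |
| Extrapolation, Matérn paths | $2/11$ | $1/4$ | $5/14$ | $7/16$ | $1/2$ |

**EXAMPLE 2 (cusps of unknown order).** Let $m$ be infinitely differentiable on the circle except at finitely many points $x_l$. Suppose that near $x_l$,

$$m(x)=g_l(x)+|x-x_l|^\gamma g_l^\pm(x),$$

where $\gamma>0$, the sign is that of $x-x_l$, and the $g$'s are infinitely differentiable. The standard expansion of Fourier integrals [Erdélyi (1956), Section 2.8] gives, for polynomials $P_l$,

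$$a_j=j^{-\gamma-1}\sum_le^{-2\pi ijx_l}P_l(1/j)+O(j^{-\gamma-1-r}).$$

Suppose that some $P_l(0)\ne0$, and put $K=2\gamma+2$. The Fourier series converges absolutely, and the aliasing formula gives Assumption 3. The diagonal terms of $|a_j|^2$ equal $f(j)+O(j^{-K-r})$, with $C_0=\sum|P_l(0)|^2$. After $r$ summations by parts, each off-diagonal term contributes $O(L^{-r})$ to $\Delta(L)$. Thus Assumption 4 holds for every $\rho$.

For $\gamma\ne3/2,7/2$, Theorem 1 gives a relative error $O_p(T^{-1/2+2/(2\rho+1)})$. Neither $\gamma$ nor the $x_l$ need be known. The function $x^3(1-x)^3$ of Chiu's main simulation, which his root-$T$ theorem does not cover, has $K=8$. For it the exponent in Theorem 1 is $(3+\rho)/(7+2\rho)$.

## 6. Remarks

**REMARK 1.** The selector can be protected against failure of Assumption 4. Suppose that another selector $\check\beta$ has relative error $O_p\{T^{-\zeta(K)}(\log T)^a\}$, $a\ge0$, whenever Assumptions 1–3 hold and $m$ is nonconstant. Let $\zeta$ be nondecreasing and Lipschitz, with $\delta_T=O(T^{-\zeta(K)}\log T)$. Put $K^\circ=1-2\rho+\log T/\log J$. Use $\tilde\beta$ if $J$ exists and

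$$|\tilde\beta/\check\beta-1|\le T^{-\zeta(K^\circ)}(\log T)^{a+2},$$

and use $\check\beta$ otherwise.

Under Assumptions 1–3, Lemma 4 and Markov's inequality at a large multiple of $J_T$ give $J=O_p(J_T)$. Hence $K^\circ\ge K-O_p(1/\log T)$, and the rate of $\check\beta$ is kept up to a factor $(\log T)^2$. Under the conditions of Theorem 1, Lemma 5 gives $K^\circ=K+O_p(1/\log T)$. The rule then returns $\tilde\beta$ with probability tending to 1.

**REMARK 2.** The logarithm in $\delta_T$ arises as it does in extreme quantile estimation [Weissman (1978)]. When $K<5$ and $\rho>1/2$, the bias comes from frequencies near $T^{1/K}$, which exceed $J$ by a power of $T$. An error in $\hat K$ is multiplied by the logarithm of this ratio. Theorem 3(a) shows that this loss cannot be avoided.

**REMARK 3.** We have not treated $K=5$, $K=9$, $\rho<1/2$, or a data-driven choice of $\rho$. The results are asymptotic, and finite-sample performance has not been studied.

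## 7. Proofs

Let $M$ be a generic constant. All bounds in the proof of Theorem 1 have the uniformity stated there. Put

$$q=\min(K-1,4),\qquad s_T=J_T^{q+1-K-\rho}=T^{-1/2}J_T^{q-(K-1)/2}.$$

Thus $s_T=O(\delta_T)$, and $s_T=o(T^{-1/2})$ if $K>9$. Note also that

$$1\le q\le K-1,\qquad r<\rho+1\le K-1+\rho,\qquad J_T\le T^{1/K}\le T^{1/(q+1)}.$$

Let $D=\beta\,d/d\beta$, $H_0=H$ and $H_{k+1}(v)=vH_k'(v)$. By Assumption 2, $W$ and $W'$ are $O(|v|^{-3})$. The functions $W$, $vW'$ and $v(vW')'$ are Fourier transforms of compactly supported integrable functions. So $H_0,H_1,H_2$ are even and have bounded derivatives of all orders. With $h=4\pi^4(\int x^2w)^2$, for $k\le2$ and $v>0$,

$$|H_k(v)-4^khv^4|\le Mv^4\min(1,v^2),\qquad H(v)\ge\min(1,v)^4/M.\tag{7.1}$$

Define $\omega_s(x)=x^4$ for $x\le1$ and $\omega_s(x)=x^s$ for $x>1$. Then $|H_k|\le M\omega_0$, and

$$\sup_v\big|(d/dv)^i\{\psi(v)H_k(xv)\}\big|\le M\omega_i(x),\qquad i\le r.\tag{7.2}$$

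Finally, let $\Psi(K)=\int\psi(v)v^{-K}dv$ and $b_k(\beta)=\sum_{j\ge1}p_jH_k(\beta j)$. Then

$$D^kR=2Tb_k+(-1)^k\sigma^2\|w\|^2/\beta.$$

Unless stated otherwise, the lemmas assume the conditions of Theorem 1.

**LEMMA 1.** *Let $B=C_0\int_0^\infty v^{-K}H(v)\,dv$ if $K<5$, and $B=h\sum j^4p_j$ if $K>5$. For $k\le2$,*

$$E\sup_{\beta\le x}|\beta^{-q}b_k(\beta)-q^kB|\to0\qquad\text{as }x\to0.$$

*Moreover, $B$, $1/B$ and $\sup_{\beta\le1}\beta^q/b_0(\beta)$ are $O_p(1)$.*

PROOF. If $K>5$, (7.1) bounds the expectation by $M\sum j^{4-K}\min(1,xj)^2$, which tends to 0.

Let $K<5$. Riemann sums and integration by parts give

$$\beta^{-q}\sum f(j)H_k(\beta j)\to C_0\int_0^\infty v^{-K}H_k(v)\,dv=q^kB.$$

Split $\sum\{p_j-f(j)\}H_k(\beta j)$ into bands and use (7.2). For $\beta\le x\le1$, its modulus divided by $\beta^q$ is at most

$$M\sum_L\Delta(L)(\beta L)^{1-K}\omega_r(\beta L)\le M\sum_L\Delta(L)g(xL),$$

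where $g(v)=v^{5-K}$ for $v\le1$ and $g(v)=v^{r-1}$ for $v>1$. The expectation tends to 0 by dominated convergence, since $r-1<\rho$.

For large $L$,

$$\sum_jp_j\ge\sum_j\psi(j/L)p_j\ge L^{1-K}\{C_0\Psi(K)/2-M\Delta(L)\}.$$

So $1/\sum p_j$ and $1/B$ are $O_p(1)$, and $EB\le M$. The last claim follows from the first for $\beta\le x$, and from $b_0(\beta)\ge x^4\sum p_j/M$ for $\beta>x$. □

Put

$$\beta_*=\{\sigma^2\|w\|^2/(2qBT)\}^{1/(q+1)},\qquad I=[\beta_*/2,2\beta_*],$$

and let $\beta_R$ minimize $R$ on $\mathcal B_T$. By Lemma 1, with probability arbitrarily close to 1, $\beta_*$ is of exact order $T^{-1/(q+1)}$ and

$$R(\beta)\ge(T\beta^q+1/\beta)/M\qquad\text{on }\mathcal B_T.\tag{7.3}$$

**LEMMA 2.** *Let $Q$ be a random $C^1$ function with $\sup_{\mathcal B_T}|Q/R-1|=o_p(1)$, and let $\beta_Q$ minimize it. Then $\beta_Q/\beta_*\to1$ in probability, and*

$$\log(\beta_Q/\beta_R)=-\{1+o_p(1)\}\frac{\beta_*\,D(Q-R)(\beta_Q)}{(q+1)\sigma^2\|w\|^2}.$$

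PROOF. By Lemma 1, $\beta_*R(\theta\beta_*)/(\sigma^2\|w\|^2)$ converges in probability to $\theta^q/q+1/\theta$. The convergence holds with two derivatives, locally uniformly in $\theta>0$. The limit has its only minimum at $\theta=1$. With (7.3), this shows that $\beta_Q/\beta_*$ and $\beta_R/\beta_*$ tend to 1. Both points are then interior minima, so for some intermediate $\bar\beta$,

$$0=D(Q-R)(\beta_Q)+D^2R(\bar\beta)\log(\beta_Q/\beta_R).$$

Finally, $\beta_*D^2R(\bar\beta)\to(q+1)\sigma^2\|w\|^2$ in probability. □

**LEMMA 3.** *For $k=0,1$, $\sup_{\mathcal B_T}|D^k(R_T-R)|/R=o_p(\delta_T)$. Consequently $\log(\beta_{0T}/\beta_R)=o_p(\delta_T)$.*

PROOF. Poisson summation gives $W_\beta(\lambda_j)=\sum_nW\{\beta(j+nT)\}$. For $|j|\le T/2$, it follows that

$$|D^k\{W_\beta(\lambda_j)-W(\beta j)\}|\le M(T\beta)^{k-3}.$$

Since $|1-W(v)|+|vW'(v)|\le M|v|$, we get

$$\big|D^k[\{1-W_\beta(\lambda_j)\}^2-H(\beta j)]\big|\le M\{(T\beta)^{-2}\beta|j|+(T\beta)^{-5}\}.$$

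Assumption 3 gives $\sum(1+|j|)|a_{jT}|^2=O_p(\log T)$. So substituting $H(\beta j)$ in (2.1) changes $D^kR_T$ by $\beta^{-1}O_p(T^{-1}\log T)$.

By Parseval's formula and Poisson summation, $\sum_jW_\beta(\lambda_j)^2=\beta^{-1}\sum_nF(nT\beta)$, where $F$ is the Fourier transform of $w^2$. Both $F$ and $F'$ are $O(|v|^{-3})$. Substituting $\|w\|^2/\beta$ for this sum therefore changes $D^kR_T$ by $\beta^{-1}O(T^{-2/3})$.

The remaining difference is at most

$$MT\Big\{\sum_{1\le j\le T/2}\big||a_{jT}|^2-p_j\big|+\sum_{j\ge T/2}p_j\Big\}=O_p(T^{1-K/2}\log T).$$

By (7.3), its ratio to $R$ is $O_p(T^{1-K/2-1/(q+1)}\log T)$. This is $O_p(T^{-1/2}\log T)$ if $K<5$ and $O_p(T^{-1})$ if $K>5$. All these relative errors are $o_p(\delta_T)$. The last assertion follows from Lemma 2. □

Let

$$U(L)=\sup_{\phi\in\Phi_1}\Big|\sum_j\phi(j/L)(\hat p_j-p_j)\Big|.$$

**LEMMA 4.** *Under Assumptions 1 and 3, $E|\hat\sigma^2-T^{-1}\sum\varepsilon(t)^2|\le MT^{-2/3}$. For every $A$ there is an $M_A$ such that, for large $T$,*

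$$EU(L)\le M_AT^{-1/2}L^{(1-K)/2},\qquad L\le AT^{1/K}.$$

PROOF. For any set $\Lambda$ of the frequencies in (2.1),

$$E\Big|\sum_\Lambda\bar a_{jT}\xi_j\Big|^2=\frac{\sigma^2}T\sum_\Lambda E|a_{jT}|^2,\qquad \operatorname{var}\sum_\Lambda|\xi_j|^2\le\frac{M|\Lambda|}{T^2}.\tag{7.4}$$

The second bound holds because $T\sum_\Lambda|\xi_j|^2$ is a quadratic form in the errors whose matrix has squared Frobenius norm at most $|\Lambda|$.

In $\hat\sigma^2$, the signal term and the cross term have mean modulus $O(T^{-2/3})$. For the noise term, use $\sum_j|\xi_j|^2=T^{-1}\sum\varepsilon(t)^2$ and apply (7.4) to $\Lambda=\{|j|\le T^{2/3}\}$. This proves the first claim.

Next,

$$\hat p_j-p_j=(|a_{jT}|^2-p_j)+2\operatorname{Re}\bar a_{jT}\xi_j+(|\xi_j|^2-\sigma^2/T)-(\hat\sigma^2-\sigma^2)/T.$$

Summed over a subset of $(L/2,2L]$, the four terms have mean modulus at most $M$ times

$$L^{1-K/2}T^{-K/2},\qquad T^{-1/2}L^{(1-K)/2},\qquad L^{1/2}T^{-1},\qquad LT^{-3/2}.$$

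For $L\le AT^{1/K}$, each is bounded by a multiple of the second. Now apply (5.1). □

**LEMMA 5.** *There are constants $A$, $M$ and a variable $\eta=O_p(J_T^{-\rho})$ such that, with probability tending to 1, the procedure is defined, $J_T/A\le J\le AJ_T$, and*

$$|\hat f(x)-f(x)|\le M\eta\,x^{-K}(x/J)^{M\eta}\log(ex/J),\qquad x\ge J.\tag{7.5}$$

PROOF. Put

$$e(L)=\int\psi(x/L)f(x)\,dx=\sum_iC_i\Psi(K+i)L^{1-K-i}.$$

Since $\psi$ is smooth, $\sum_j\psi(j/L)f(j)=e(L)+O(L^{1-K-\rho})$. For any fixed $A'$ and $L\le A'J_T$, Assumption 4 and Lemma 4 give

$$L^{K-1}E|\hat e(L)-e(L)|\le M_{A'}\{L^{-\rho}+T^{-1/2}L^{(K-1)/2}\}.\tag{7.6}$$

Note that $T^{-1/2}J_T^{(K-1)/2}=J_T^{-\rho}$. Summing (7.6) over $\log T\le L\le A'J_T$ shows that $L^{K-1}\hat e(L)\to C_0\Psi(K)$ in probability, uniformly in this range. Condition (3.1) can be written as

$$L^{K-1}\hat e(L)\le c\hat\sigma^2(L/J_T)^{K+2\rho-1}.$$

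The bounds on $J$ follow. They leave a bounded number of possible values, so (7.6) gives

$$\eta:=J^{K-1}\max_{l\le r}|\hat e(2^lJ)-e(2^lJ)|=O_p(J_T^{-\rho}).$$

If $\hat e(2^lJ)$ is replaced by $x^l$, the left side of (3.2) becomes $\prod_{i<r}(x-2^{-i}z)$. Put $z_0=2^{1-K}$. The sequence $e(2^lJ)$ is a linear combination of the sequences $(2^{-i}z_0)^l$, $i<r$. Hence $z_0$ is an exact root when $e$ replaces $\hat e$.

The vectors $\{J^{K-1}e(2^lJ)\}_l$ and $\{J^{K-1}\hat e(2^lJ)\}_l$ both tend to $C_0\Psi(K)(z_0^l)_l$. At that point the polynomial has degree $r$ and the simple roots $2^iz_0$, $i<r$. In a neighborhood, therefore, its smallest root is a smooth function of the vector, and this root is $z_0$ for the first vector. Thus $|\hat K-K|\le M\eta$.

Write $\hat f(Jv)=J^{-K}\sum\hat\gamma_iv^{-\hat K-i}$ and $\gamma_i=C_iJ^{-i}$. Then (3.3) reads

$$\sum_i\hat\gamma_i\Psi(\hat K+i)2^{l(1-\hat K-i)}=J^{K-1}\hat e(2^lJ).$$

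The same equations hold without the hats. Their matrix is invertible and smooth in $K$, so $|\hat\gamma_i-\gamma_i|\le M\eta$. The mean value theorem gives (7.5). □

PROOF OF THEOREM 1. We work on the event of Lemma 5, and may also suppose that $M\eta\le1/\log T$. For $k=0,1$, write

$$\sum_j(\tilde p_j-p_j)H_k(\beta j)=Z_1+Z_2+Z_3.$$

The three terms come from $\chi(j/J)(\hat p_j-p_j)$, from $\{1-\chi(j/J)\}\{\hat f(j)-f(j)\}$, and from $\{1-\chi(j/J)\}\{f(j)-p_j\}$.

For $\beta\in\mathcal B_T$ we have $(j/J)^{M\eta}\le e\max(1,\beta j)^{1/2}$. So (7.2) and (7.5) give

$$|Z_1|\le M\sum_{L\le AJ_T}U(L)\omega_1(\beta L),\tag{7.7}$$

$$|Z_2|\le M\eta\sum_{j>J}j^{-K}\log(ej/J)\,\omega_{1/2}(\beta j),\tag{7.8}$$

$$|Z_3|\le M\sum_{L>J_T/A}L^{1-K}\Delta(L)\omega_r(\beta L).\tag{7.9}$$

If $K>5$, use $\omega_{1/2}(x)\le x^4$ in (7.8). If $K<5$, use $\log(ej/J)\le1+\log_+(\beta j)+\log_+\{1/(\beta J)\}$. This yields

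$$|Z_2|\le\begin{cases}M\eta\beta^4J^{5-K},&K>5,\\ M\eta\beta^{K-1}[1+\log_+\{1/(\beta J)\}],&K<5.\end{cases}\tag{7.10}$$

We first check the hypothesis of Lemma 2. Since $\omega_1(x)\le x^q$ and $q\le K-1$, Lemma 4 gives $\sup_\beta\beta^{-q}|Z_1|=O_p(J_T^{-\rho})$. By (7.10), $\sup_\beta\beta^{-q}|Z_2|=O_p(J_T^{-\rho}\log T)$. Also, $\omega_r(\beta L)\le\beta^qL^{\max(q,r)}$ and $\max(q,r)<K-1+\rho$, so $\sup_\beta\beta^{-q}|Z_3|=o_p(1)$. With (7.3) and Lemma 4, these bounds give $\sup|\tilde R/R-1|=o_p(1)$.

Now let $\beta$ range over $[T^{-1/(q+1)}/A',A'T^{-1/(q+1)}]$. For large $A'$, this interval contains $I$ with probability close to 1, and on it $\beta J_T\le A'$. The following bounds are uniform over the interval.

Since $\omega_1(x)\le x^4$,

$$|Z_1|=\beta^4\,O_p\Big(T^{-1/2}\sum_{L\le AJ_T}L^{(9-K)/2}\Big).$$

This is $\beta^4O_p(T^{-1/2})$ if $K>9$. If $K<9$, it is $\beta^4O_p(J_T^{5-K-\rho})=\beta^qO_p(s_T)$.

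By (7.10), $Z_2=\beta^qO_p(s_T)$, except for an extra factor $\log T$ when $K<5$ and $\rho>1/2$. Here we use that $\beta J$ is bounded away from zero when $K<5$ and $\rho=1/2$.

The right side of (7.9) increases with $\beta$, so it suffices to take its expectation at the right endpoint. The terms with $\beta L\le1$ contribute $O(\beta^qs_T)$. The others contribute $O(\beta^{K-1+\rho})$, because $r<K-1+\rho$. This is also $O(\beta^qs_T)$, since $\beta J_T\le A'$.

Finally, for $k=1$,

$$D(\tilde R-R)=2T(Z_1+Z_2+Z_3)-(\hat\sigma^2-\sigma^2)\|w\|^2/\beta.\tag{7.11}$$

Hence $\beta_*\sup_I|D(\tilde R-R)|=O_p(\delta_T)$. Lemmas 2 and 3 complete the proof. □

PROOF OF THEOREM 2. Take $k=1$ and $\beta\in I$. Since $K>9$, the preceding proof shows that $Z_2$ and $Z_3$ are $o_p(\beta^4T^{-1/2})$. Replacing $H_1(\beta j)$ by $4h(\beta j)^4$ changes $Z_1$ by at most

$$M\sum_{L\le J}U(L)(\beta L)^6=o_p(\beta^4T^{-1/2}),$$

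because $\beta J\to0$ in probability.

Put $S_n=\sum j^np_j$ and $X=\sum_j\chi(j/J)j^4(\hat p_j-p_j)$. The definition of $\beta_*$ gives $8ThS_4\beta_*^5=\sigma^2\|w\|^2$. By (7.11) and Lemmas 2 and 3,

$$\log(\tilde\beta/\beta_{0T})=\frac15\Big(\frac{\hat\sigma^2-\sigma^2}{\sigma^2}-\frac X{S_4}\Big)+o_p(T^{-1/2}).$$

Fix a power $L_0$ of 2. By Lemma 4, the bands $L_0<L\le J$ contribute to $T^{1/2}X$ at most a variable with mean $ML_0^{(9-K)/2}$. The bands $L\le L_0$ contribute

$$2T^{1/2}\operatorname{Re}\sum_j\chi(j/L_0)j^4\bar a_j\xi_j+o_p(1).$$

Given $m$, this sum is linear in the errors, with uniformly small weights that add to zero. It is therefore uncorrelated with $T^{-1/2}\sum\{\varepsilon(t)^2-\sigma^2\}$. By Lindeberg's theorem the two are jointly asymptotically normal, with variances $2\sigma^2\sum\chi(j/L_0)^2j^8p_j$ and $\operatorname{var}\{\varepsilon(0)^2\}$.

Let $L_0\to\infty$ and use the first part of Lemma 4. Since $\int(m'')^2=2(2\pi)^4S_4$ and $\int(m^{(4)})^2=2(2\pi)^8S_8$, the limiting variance is $\tau^2$. □

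PROOF OF THEOREM 3. We use the inequality

$$P(\Omega)+P^\dagger(\Omega^c)\ge\tfrac12\exp\{-\mathrm{KL}(P,P^\dagger)\},\tag{7.12}$$

valid for every event $\Omega$, where KL is the Kullback–Leibler divergence [Tsybakov (2009), Lemma 2.6].

If $K<9$, let $J_0=\lceil\kappa J_T\rceil$ and $u=J_0^{-\rho}$, where $\kappa$ is a small constant. If $K>9$, let $J_0=1$ and $u=T^{-1/2}$. In both cases $Tu^2J_0^{1-K}$ is bounded.

In each part we construct a perturbation $m^\dagger$ of $m$. It satisfies Assumption 3 with exponent $K$, and $\sup|R^\dagger/R-1|\to0$. We then show that, on $I$,

$$|D(R^\dagger-R)|\ \text{ is at least of order }\ T\beta^q\delta_T.\tag{7.13}$$

The error bounds in the proof of Lemma 3 use only Assumptions 2 and 3 and (7.3), so they apply to $m^\dagger$. Lemma 2, with $Q=R_T$ and with $Q=R_T^\dagger$, then shows that $|\log(\beta_{0T}^\dagger/\beta_{0T})|$ is at least of order $\delta_T$.

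(a) Take the sine series

$$m(x)=2\sum_{j\ge1}j^{-K/2}\sin(2\pi jx),\qquad m^\dagger(x)=2\sum_{j\ge1}j^{-K/2}\max(1,j/J_0)^{-u/2}\sin(2\pi jx).$$

Their coefficients decrease, so both series converge everywhere. The aliased terms form an alternating series, bounded by its first term. Hence Assumption 3 holds with exponent $K$ for both functions, and with exponent $K+u$ for $m^\dagger$, because $J_0^u\to1$.

For $m$, Assumption 4 holds with $f(x)=x^{-K}$. For $m^\dagger$, take $f^\dagger(x)=J_0^ux^{-K-u}$. Then $p_j^\dagger=f^\dagger(j)$ for $j\ge J_0$. For $j<J_0$,

$$|p_j^\dagger-f^\dagger(j)|\le Mj^{-K}u\log(J_0/j)\le Mj^{-K-u-\rho}.$$

So both functions belong to $\mathcal F_T$. The divergence between the two laws of the data is at most

$$MT\Big\{u^2\sum_{j>J_0}j^{-K}\log^2(j/J_0)+T^{1-K}\Big\}=O(1).$$

Next,

$$D^k(R-R^\dagger)=2T\sum_{j>J_0}j^{-K}\{1-(j/J_0)^{-u}\}H_k(\beta j).\tag{7.14}$$

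For $k=0$, this is $O(T\beta^qu\log T)=o(R)$, uniformly on $\mathcal B_T$. Now let $k=1$ and $\beta\in I$.

If $K>5$, then $\beta J_0\to0$. By (7.1) and dominated convergence, the sum in (7.14) is asymptotic to

$$4hu\beta^4\sum_{j>J_0}j^{4-K}\log(j/J_0).$$

This has exact order $\beta^4uJ_0^{5-K}$, that is, $\beta^4\delta_T$.

If $K<5$, put $\theta=\beta J_0$. Use $1-e^{-x}=x+O(x^2)$ and $\log(j/J_0)=\log(1/\theta)+\log(\beta j)$. For $\theta\le1$, the sum in (7.14) equals

$$u\beta^{K-1}\big[\{qB+o(1)+O(\theta^{5-K})\}\log(1/\theta)+O(1)\big],$$

where the constants in the $O$ terms do not depend on $\kappa$. When $\rho>1/2$, $\log(1/\theta)$ has exact order $\log T$. When $\rho=1/2$, $\theta$ is of order $\kappa$, and the bracket exceeds 1 if $\kappa$ is small.

This proves (7.13). Part (a) follows from (7.12), with $\Omega$ the event that $\log\hat\beta$ is closer to $\log\beta_{0T}^\dagger$ than to $\log\beta_{0T}$.

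(b) Obtain $m^\dagger$ from $m$ by multiplying $a_j$ by $1+u$ for $j\in\Lambda=[J_0,2J_0)$. Then $|R^\dagger/R-1|\le3u$ and

$$D(R^\dagger-R)=2T(2u+u^2)\sum_\Lambda p_jH_1(\beta j).$$

With probability tending to 1, $H_1(\beta j)\ge2h(\beta j)^4$ for all $j\in\Lambda$ and $\beta\in I$. For $K>5$ this holds because $\beta_*J_0\to0$, and for $K<5$ it holds if $\kappa$ is small. Also, $J_0^{1-K}/\sum_\Lambda p_j=O_p(1)$. Since $u\beta^{4-q}J_0^{5-K}$ has exact order $\delta_T$, (7.13) holds in probability.

Let $P$ be the joint law of $m$ and data generated from $m$. Let $P^\dagger$ be the joint law of $m$ and data generated from $m^\dagger$. Then

$$\mathrm{KL}(P,P^\dagger)=Tu^2\sigma^{-2}\sum_\Lambda Ep_j\le M_1$$

for a constant $M_1$. Choose $\epsilon$ so that, for large $T$, the event $|\log(\beta^\dagger_{0T}/\beta_{0T})|\le4\epsilon\delta_T$ has probability at most $e^{-M_1}/4$. Put

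$$\Omega=\{|\log(\hat\beta/\beta_{0T})|>2\epsilon\delta_T\}.$$

The density of the law of $m^\dagger$ with respect to that of $m$ has second moment

$$\{1-(2u+u^2)^2\}^{-J_0}\le M,$$

because $J_0u^2\le1$ and $u\to0$. By the Cauchy–Schwarz inequality,

$$P^\dagger\{|\log(\hat\beta/\beta_{0T}^\dagger)|>2\epsilon\delta_T\}\le MP(\Omega)^{1/2}.$$

Hence $P^\dagger(\Omega^c)\le MP(\Omega)^{1/2}+e^{-M_1}/4$, and (7.12) gives

$$P(\Omega)+MP(\Omega)^{1/2}\ge e^{-M_1}/4.$$

So $P(\Omega)$ is bounded away from zero, uniformly in $\hat\beta$. For large $T$, $\Omega$ implies $|\hat\beta/\beta_{0T}-1|>\epsilon\delta_T$. □
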